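\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ms}{\mathfrak{m}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Optimal Polynomial Ergodicity without Momentum:\\
Bounded Drifts on Poly-$t$ Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For heavy-tailed targets of poly-$t$ type in any dimension, we find the best polynomial
order of convergence among uniformly elliptic diffusions with bounded drift and bounded
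Lipschitz diffusion matrix, all coefficients being smooth. Markov chains with bounded jumps
and a random walk component do no better. On a multivariate Student distribution with $\nu$
degrees of freedom in dimension $d\geq2$, an arbitrarily small non-reversible drift raises
the order of the Langevin diffusion from $\nu/2$ to $\nu$. On a product of $d\geq2$
univariate Student distributions with $\nu$ degrees of freedom, the best order is
$\nu/\min\{2,1+\nu/2\}$, strictly below the order $\nu$ of the Zig-Zag process.
\end{abstract}

\section{Introduction}

There are two standard ways to make an MCMC algorithm non-reversible. One is to add a
momentum variable to the state, as in the Zig-Zag process \cite{BFR}. The other is to keep
the state space and add a drift that preserves the target. Such a drift never decreases the
spectral gap of the Langevin diffusion \cite{HHS} and never increases its asymptotic
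variance \cite{DLP}. The best linear drift for a Gaussian target was found in \cite{LNP},
and drifts of large amplitude on compact manifolds were studied in \cite{CKRZ}.

Heavy tails give a sharp way to compare the two approaches, because the differences appear
in the polynomial order of convergence. On a one-dimensional Student distribution with
$\nu$ degrees of freedom, Random Walk Metropolis with finite variance proposals and MALA
have order $\nu/2$ \cite{JT,JR}. For reversible Langevin diffusions, upper and lower bounds
are given in \cite{FR,BM}. Vasdekis and Roberts \cite{VR}, sharpening the one-dimensional
case of \cite{ADW}, showed that the Zig-Zag process has order $\nu$, and they conjectured
that momentum is responsible for the gain. Since then, \cite{LZL} has studied the same
effect for Metropolis--Hastings algorithms and \cite{GRW} has bounded the gain available to
second-order lifts. Non-reversible drifts have been used on heavy tails together with a
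position-dependent clock in \cite{AWWZ}. These works do not determine which orders can be
reached at bounded speed by non-reversibility alone.

In this paper we answer that question for targets of poly-$t$ type \cite{Dre}, in every
dimension. This class contains the multivariate Student distributions, their products, and
posteriors of linear regressions with Student errors of known scale. We give a formula for
the best order among uniformly elliptic diffusions with bounded coefficients, in the sense
of Definition~\ref{def:adm}. No Markov chain with bounded jumps and a random walk component
exceeds this order. Within these classes of samplers, the conjecture of \cite{VR} is right
for products of univariate Student distributions, where every such sampler is polynomially
slower than the Zig-Zag process. For multivariate Student distributions with $d\geq2$, on
the other hand, momentum is not needed to reach order $\nu$. The difference is due to
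ridges in the tails of the target.

Section 2 contains the definitions and the results, and Section 3 their proofs. In
Section 4 we explain the mechanism behind the formula and compare the resulting orders.

\section{Results}

Let $\pi=e^{-U}$ be a probability density on $\R^d$. We use the same letter for a density
and its measure, and write $\jb{x}=(1+|x|^2)^{1/2}$ and $a^\pm=\max\{\pm a,0\}$. A Markov
process is \emph{polynomially ergodic of order $k$} if
$\|\mathbb P_x(X_t\in\cdot)-\pi\|_{TV}\leq M(x)t^{-k}$ for all $x$ and $t>0$, with $M$
finite. We call the supremum of such $k$ \emph{the order} of the process.

\begin{assumption}\label{as:1}
The function $U$ is smooth, and $\nabla U$ and $x\cdot\nabla U(x)$ are bounded. There are
non-zero matrices $A_1,\dots,A_m$ with $d$ columns and constants $a_1,\dots,a_m,C>0$ such
that
\begin{equation}\label{eq:rho}
C^{-1}\rho\leq\pi\leq C\rho,\qquad\text{where}\quad
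\rho(x)=\prod_{i=1}^m\jb{A_ix}^{-a_i}.
\end{equation}
\end{assumption}

We say that such a target is of \emph{poly-$t$ type}. Every probability density
proportional to $\prod_i\jb{A_ix-c_i}^{-a_i}$ is an example. The samplers that we consider
live on $\R^d$ itself, move at bounded speed, and have non-degenerate noise.

\begin{definition}\label{def:adm}
An \emph{admissible diffusion} is a diffusion on $\R^d$ with generator
\begin{equation}\label{eq:gen}
\mathcal Lf=\pi^{-1}\dv(\pi\sigma\nabla f)+b\cdot\nabla f .
\end{equation}
Here $\sigma$ is a smooth, bounded, Lipschitz, uniformly positive definite field of
symmetric matrices, and $b$ is a smooth bounded vector field with $\dv(\pi b)=0$. It is
reversible when $b=0$.

An \emph{admissible chain} is a Markov chain on $\R^d$ whose kernel $P$ leaves $\pi$
invariant and satisfies, for some $c,\delta,\Delta>0$ and all $x$,
\[
P(x,\{y:|y-x|\leq\Delta\})=1,\qquad P(x,dy)\geq c\,\mathbf 1_{\{|y-x|<\delta\}}\,dy .
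\]
\end{definition}

The form \eqref{eq:gen} is no restriction. Any $\pi$-invariant diffusion with such a
diffusion matrix and a smooth bounded drift can be written in this way.

For a subspace $F\neq\{0\}$ of $\R^d$ set
\begin{equation}\label{eq:nu}
\nu(F)=\sum_{i:\,A_iF\neq\{0\}}a_i-\dim F,\qquad \nu=\min_{F\neq\{0\}}\nu(F).
\end{equation}
We call $\nu$ the \emph{index} of $\rho$. By Lemma~\ref{lem:vol} below, Assumption
\ref{as:1} forces $\nu>0$, and $\pi(|x|>R)$ equals $R^{-\nu}$ up to logarithmic factors.

\begin{definition}\label{def:ridge}
For a line $F$ through the origin let
\[
\mu(F)=\min_{G\supsetneq F}\nu(G)-\nu(F),\qquad
z(F)=\min\Big\{2,\;1+\frac{\mu(F)^+}{2}\Big\},
\]
with $\mu(F)=\infty$ if $d=1$. The line is a \emph{ridge} if $\mu(F)>0$. We set
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\nu,\ \min_{F\text{ ridge}}\frac{\nu(F)}{z(F)}\Big\}\in[\nu/2,\nu].
\end{equation}
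\end{definition}

A ridge $F$ equals the intersection $G$ of those $\ker A_i$ that contain it, because
$\nu(G)=\nu(F)+1-\dim G$. Hence there are finitely many ridges. The target has tail index
$\nu(F)$ along a ridge and $\mu(F)$ across it.

Our main results say that $\kappa$ is the best possible order.

\begin{theorem}[Limit on the order]\label{thm:lower}
Suppose that Assumption~\ref{as:1} holds. For every admissible diffusion or chain and every
$x\in\R^d$ there are $c,C>0$ such that, for all large $t$,
\begin{equation}\label{eq:lower}
\|\mathbb P_x(X_t\in\cdot)-\pi\|_{TV}\geq\frac{c}{t^{\kappa}(\log t)^{C}} .
\end{equation}
If the sampler is reversible, the same holds with $\nu/2$ in place of $\kappa$.
\end{theorem}

\begin{theorem}[The limit is attained]\label{thm:upper}
Suppose that Assumption~\ref{as:1} holds. There is a smooth bounded vector field $b$ with
$\dv(\pi b)=0$ such that, for every $\varepsilon\neq0$, the diffusion
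\begin{equation}\label{eq:sde}
dX_t=\big(\varepsilon b(X_t)-\nabla U(X_t)\big)\,dt+\sqrt2\,dB_t
\end{equation}
satisfies, for some $C>0$ and all $x\in\R^d$ and $t\geq3$,
\begin{equation}\label{eq:upper}
\|\mathbb P_x(X_t\in\cdot)-\pi\|_{TV}\leq\frac{C}{\pi(x)}\,\frac{(\log t)^C}{t^{\kappa}} .
\end{equation}
In particular it is polynomially ergodic of every order $k<\kappa$.
\end{theorem}

\begin{remark}\label{rem:base}
Under Assumption~\ref{as:1}, every admissible diffusion satisfies \eqref{eq:upper} with
$\nu/2$ in place of $\kappa$. Hence the reversible ones have order exactly $\nu/2$. We
prove this in Section 3.
\end{remark}

The formula \eqref{eq:kappa} is easy to evaluate in the standard examples.

\begin{corollary}\label{cor:ex}
Let $d\geq2$. The best order $\kappa$ of an admissible sampler is as follows.
\begin{enumerate}
\item For a multivariate Student distribution with $\nu$ degrees of freedom, $\kappa=\nu$.
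\item For a product of univariate Student distributions with degrees of freedom
$\nu_1\leq\dots\leq\nu_d$,
\[
\kappa=\frac{\nu_1}{\min\{2,\,1+\nu_2/2\}}<\nu_1 .
\]
The Zig-Zag process without refreshment has order $\nu_1$ on this target.
\item Consider the posterior of a linear regression with a flat prior and $n\geq d$
observations, where any $d$ of the covariate vectors are linearly independent and the
errors are independent Student variables with $\nu_0$ degrees of freedom and known scale.
Then $\nu=(n-d)(\nu_0+1)+\nu_0$ and $\kappa=\nu/\min\{2,1+\nu_0/2\}$.
\end{enumerate}
\end{corollary}

If $\nu_2\geq2$ in the second case, or $\nu_0\geq2$ in the third, no admissible sampler has
a higher order than the plain Langevin diffusion.

\section{Proofs}

Constants $c,C>0$ may change from line to line. They may depend on the target and the
sampler, but not on the large parameters $R$ and $T$. We write $X\asymp Y$ if
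$cY\leq X\leq CY$. We write $X\lessapprox Y$ if $X\leq C(\log L)^CY$, where $L=T$ when a
parameter $T$ is present and $L=R$ otherwise. Throughout, $w=\sqrt R$ and $\hat x=x/|x|$.

We first recall three classical facts.
\begin{enumerate}
\item[(F1)] If $K$ is a bounded convex domain and $f_K$ is the average of $f$ over $K$, then
$\int_K(f-f_K)^2\leq(\operatorname{diam}K)^2\int_K|\nabla f|^2$ (see \cite{Beb}).
\item[(F2)] If $\Omega\subset\R^2$ is a rectangle and $f\in L^2(\Omega)$ has mean zero, then
$f=\dv\Phi$ for some $\Phi\in H^1_0(\Omega)^2$ with $\|\nabla\Phi\|_2\leq C\|f\|_2$. The
constant depends only on the aspect ratio of $\Omega$ \cite[Section III.3]{Gal}.
\item[(F3)] A uniformly parabolic equation in divergence form with bounded coefficients has
a fundamental solution bounded at time $1$ by $Ce^{-c|x-y|^2}$ \cite{Aro}.
\end{enumerate}
An admissible diffusion has bounded coefficients, so it does not explode and leaves $\pi$
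invariant. Let $P_t$ be its semigroup. The adjoint $P_t^*$ in $L^2(\pi)$ is obtained by
replacing $b$ with $-b$. Since $\nabla U$ is bounded, (F3) shows that the $\pi$-density
$q_x$ of $\mathbb P_x(X_1\in\cdot)$ satisfies
\begin{equation}\label{eq:aronson}
q_x(y)\leq C\pi(x)^{-1}e^{-c|x-y|^2}.
\end{equation}
Let $|f|\leq1$, and let $u_t=P_tf$ or $u_t=P_t^*f$. Then $u$ is a smooth solution of the
corresponding parabolic equation for $t>0$. Integration by parts and Young's inequality
give, for $g\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:energy}
\frac{d}{dt}\int g^2u_t^2\,d\pi\leq-c\int g^2|\nabla u_t|^2d\pi+C\int|\nabla g|^2d\pi
+\Big|\int u_t^2\,b\cdot\nabla(g^2)\,d\pi\Big| .
\end{equation}

Next we need three lemmas on the geometry of the target. In the first two, $\rho$ is any
function of the form \eqref{eq:rho}. We allow $m=0$, and the index $\nu$ may have either
sign. The first lemma is a power counting estimate of the kind introduced in \cite{Wei}.

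\begin{lemma}\label{lem:vol}
For $R\geq2$ we have $cR^{-\nu}\leq\rho(R<|x|\leq2R)\lessapprox R^{-\nu}$.
\end{lemma}

\begin{proof}
Let $F$ attain the minimum in \eqref{eq:nu}. The points of the shell within distance $1$ of
$F$ have volume at least $cR^{\dim F}$, and $\rho\geq cR^{-\nu-\dim F}$ there. This gives
the lower bound.

Let $\mathcal R$ be the finite set of linear forms consisting of the coordinates and the
rows of the $A_i$. Given a basis $\ell_1,\dots,\ell_d$ taken from $\mathcal R$ and numbers
$1=r_0\leq r_1\leq\dots\leq r_d$, define a \emph{box} and its weight by
\[
B=\{y:|\ell_j(y)|\leq r_j\text{ for all }j\},\qquad\gamma_B=\prod_ir_{j(i)}^{-a_i}.
\]
Here $j(i)$ is the least $j$ such that all rows of $A_i$ lie in the span of
$\ell_1,\dots,\ell_j$. Clearly $\rho\geq c\gamma_B$ on $B$. Put
$F_j=\bigcap_{l<j}\ker\ell_l$. Then $\dim F_j=d-j+1$, and $j(i)\geq j$ exactly when
$A_iF_j\neq\{0\}$. Hence
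\begin{equation}\label{eq:boxmass}
\gamma_B|B|=c_\ell\prod_{j=1}^d(r_j/r_{j-1})^{-\nu(F_j)}\leq Cr_d^{-\nu},
\end{equation}
where $c_\ell$ depends only on the basis.

Given $x$, choose $\ell_1,\dots,\ell_d$ in turn, each minimising $|\ell(x)|$ over the forms
of $\mathcal R$ outside the span of the previous ones. Let $r_j$ be the least power of two
that is at least $\max\{1,|\ell_j(x)|\}$. Then $|A_ix|\geq|\ell_{j(i)}(x)|$ for all $i$, so
\begin{equation}\label{eq:cover}
x\in B,\qquad\rho(x)\leq C\gamma_B,\qquad r_d\asymp\jb x .
\end{equation}
At most $C(\log R)^d$ boxes arise from points with $|x|\leq2R$. The upper bound follows
from \eqref{eq:boxmass} and \eqref{eq:cover}.
\end{proof}

\begin{lemma}\label{lem:poinc}
For $R\geq2$ and smooth $f$,
\[
\inf_{\beta\in\R}\int_{|x|\leq R}(f-\beta)^2\,d\rho\lessapprox
R^2\int_{|x|\leq R}|\nabla f|^2\,d\rho .
\]
\end{lemma}

\begin{proof}
Write $\mathcal E$ for the last integral. Take an integer $1\leq N\leq C\log R$ with
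$2^N\geq R\|A_i\|$ for all $i$. For $n\in[0,N]^m$ let
\[
K_n=\{x:|x|\leq R,\ |A_ix|\leq2^{n_i}\text{ for all }i\},\qquad
M(n)=2^{-a\cdot n}\det\Big(R^{-2}I+\sum_i4^{-n_i}A_i^\top A_i\Big)^{-1/2}.
\]
The set $K_n$ contains the unit ellipsoid of the matrix in this formula and lies in
$\sqrt{m+1}$ times that ellipsoid. So $2^{-a\cdot n}|K_n|\asymp M(n)$. Since
$\rho\geq c2^{-a\cdot n}$ on $K_n$, (F1) gives
\begin{equation}\label{eq:Kn}
|K_n|^{-1}\int_{K_n}(f-f_{K_n})^2\leq CR^2\mathcal E/M(n).
\end{equation}
By the Cauchy--Binet formula, the determinant is a polynomial in the variables $4^{-n_i}$
with non-negative coefficients. Therefore $M$ is log-concave.

Let $n^*$ maximise $M$, and divide the segment from $n$ to $n^*$ into $N$ equal steps. On
this segment $M\geq M(n)$. If $K$ and $K'$ are the sets at two consecutive points, then
$K\cap K'$ contains $K/2$ and $K'/2$. Comparing both averages with the average over
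$K\cap K'$ and using \eqref{eq:Kn}, we get $(f_K-f_{K'})^2\leq CR^2\mathcal E/M(n)$. Thus
\[
2^{-a\cdot n}\int_{K_n}(f-f_{K_{n^*}})^2\leq CN^2R^2\mathcal E .
\]
On the ball we have $\rho\leq C\sum_n2^{-a\cdot n}\mathbf 1_{K_n}$, where the sum is over
the $(N+1)^m$ integer points. Summing over them proves the lemma.
\end{proof}

From now on Assumption~\ref{as:1} is in force, so $\nu>0$. The third lemma says that a
narrow cone is, up to logarithms, no heavier than a neighbourhood of its inner end.

\begin{lemma}\label{lem:shadow}
There is $C_0\geq1$ such that for all large $R$, all $T\geq R$ and all unit vectors
$\omega$, the sets
\begin{align*}
\Sigma(R,\omega)&=\{R\leq|x|\leq T,\ |\hat x-\omega|\leq R^{-1/2}\},\\
O(R,\omega)&=\{R/2\leq|x|\leq4R,\ |\hat x-\omega|\leq C_0R^{-1/2}\}
\end{align*}
satisfy $\pi(\Sigma(R,\omega))\lessapprox\pi(O(R,\omega))$.
\end{lemma}

\begin{proof}
It is enough to bound the mass of
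$S=\Sigma(R,\omega)\cap\{\Lambda R\leq|x|\leq2\Lambda R\}$ for each $\Lambda\geq1$. By
\eqref{eq:cover}, it then suffices to show $\gamma_B|B\cap S|\leq C\rho(O(R,\omega))$ for
every box $B$.

Let $\phi(r)=\max\{\min\{r,w\},r/\Lambda\}$. Let $B'$ be the box with the same basis and
sides $r_j'=\phi(r_j)$, and let $D$ be the linear map with
$\ell_j(Dx)=(r_j'/r_j)\ell_j(x)$, so that $DB=B'$. The function $\phi$ is non-decreasing,
$\phi(r)/r$ is non-increasing, and $\phi(1)=1$. Hence
$1\leq r'_j/r'_{j-1}\leq r_j/r_{j-1}$. As all $\nu(F_j)$ are positive, \eqref{eq:boxmass}
gives $\gamma_{B'}\det D\geq\gamma_B$.

For $x\in B$ we have $|\ell_j(Dx-x/\Lambda)|\leq r_j'-r_j/\Lambda\leq w$, so
$|Dx-x/\Lambda|\leq Cw$. Thus $D(B\cap S)\subset O(R,\omega)$ for a suitable $C_0$ and
large $R$, and
\[
\gamma_B|B\cap S|\leq\gamma_{B'}|D(B\cap S)|\leq C\rho(O(R,\omega)).\qedhere
\]
\end{proof}

When $d\geq2$, the cross-section of the target in the direction of a unit vector $e$ is
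described by
\[
\rho_e(y)=\prod_{i:\,A_ie=0}\jb{A_iy}^{-a_i},\qquad y\in e^\perp .
\]
For a non-zero subspace $G\subset e^\perp$, the number that \eqref{eq:nu} assigns to
$\rho_e$ and $G$ is $\nu(\R e+G)-\nu(\R e)$. So $\rho_e$ has index $\mu(\R e)$. Two unit
vectors with the same set $\{i:A_ie=0\}$ are related by an orthogonal map that leaves these
$A_i$ unchanged. Up to isometry there are therefore finitely many functions $\rho_e$, and
Lemmas \ref{lem:vol} and \ref{lem:poinc} apply to them with constants independent of $e$.

Theorem~\ref{thm:lower} rests on the following bound on what a bounded drift can carry
into the tails.

\begin{lemma}\label{lem:flux}
Let $(\alpha,z)$ be $(\nu,1)$, or $(\nu(F),z(F))$ for a ridge $F$. For large $R$ there is a
smooth $g:\R^d\to[0,1]$, supported in $\{R\leq|x|\leq10R\}$, with the following properties.
Write $\ms=\int g^2d\pi$.
\begin{enumerate}
\item $|\nabla g|\leq C/R$, $|\nabla^2g|\leq C/R^2$ and $\ms\geq cR^{-\alpha}$. For each
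fixed $r$, the $r$-neighbourhood of $\supp g$ has $\pi$-measure $\lessapprox\ms$.
\item If $b$ is smooth and bounded with $\dv(\pi b)=0$, and $h:\R^d\to[0,1]$ is smooth, then
\begin{equation}\label{eq:flux}
\Big|\int h\,b\cdot\nabla(g^2)\,d\pi\Big|\lessapprox
(R^{-z}\ms)^{1/2}\Big(\int g^2|\nabla h|^2d\pi\Big)^{1/2}+R^{-z}\ms .
\end{equation}
\end{enumerate}
If $b=0$, the same holds for $(\alpha,z)=(\nu,2)$.
\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, supported in $[1,5]$ and equal to $1$ on $[2,4]$. For
$(\nu,1)$ take $g(x)=\chi(|x|/R)$. The first property follows from Lemma~\ref{lem:vol}, and
the left side of \eqref{eq:flux} is at most $CR^{-1}\pi(\supp g)$. The same $g$ works with
$z=2$ if $b=0$. This covers the ridge in dimension one, where $\pi b$ is constant and
integrable, hence zero.

Now let $d\geq2$, let $F=\R e$ be a ridge and put $\mu=\mu(F)>0$. Write $x=se+y$ with
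$y\in e^\perp$. For a small fixed $\theta\in(0,1)$,
\[
\pi(x)\asymp s^{-1-\alpha}\rho_e(y)\qquad\text{when }s\geq1\text{ and }|y|\leq2\theta s,
\]
and $\rho_e$ has finite mass by Lemma~\ref{lem:vol}. Let $\xi:e^\perp\to[0,1]$ be smooth,
equal to $1$ on $\{|y|\leq\theta/2\}$ and supported in $\{|y|\leq\theta\}$. Take
$g=\chi(s/R)\xi(y/s)$. Then $\ms\asymp R^{-\alpha}$ and the first property holds.

Put $H=\xi(y/s)^2$ and $\Phi_h(s)=\int_{e^\perp}hH\,(b\cdot e)\,\pi\,dy$. Then
\begin{equation}\label{eq:split}
\int h\,b\cdot\nabla(g^2)\,d\pi=\int h\,\chi(s/R)^2\,b\cdot\nabla H\,d\pi
+\frac2R\int(\chi\chi')(s/R)\,\Phi_h(s)\,ds .
\end{equation}
The gradient of $H$ is at most $C/s$ and vanishes unless $|y|\asymp s$. So, for large $s$,
Lemma~\ref{lem:vol} gives
\[
\int_{e^\perp}|b\cdot\nabla H|\,\pi\,dy\leq Cs^{-2-\alpha-\mu}(\log s)^C .
\]
Hence the first term in \eqref{eq:split} is $\lessapprox R^{-1-\mu}\ms$ in absolute value.
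The same estimate controls the net flux $\Phi_1$. Indeed $\dv(\pi b)=0$ gives
$\Phi_1'(s)=\int_{e^\perp}b\cdot\nabla H\,\pi\,dy$, and $\Phi_1(s)\to0$ as $s\to\infty$.
Therefore $|\Phi_1(s)|\lessapprox R^{-1-\alpha-\mu}$ for $s\in[R,5R]$.

Fix such an $s$. Let $\bar h\in[0,1]$ be the $\rho_e$-average of $h(se+\cdot)$ over
$\{|y|\leq2\}$, and let $\mathcal E(s)=\int_{|y|\leq w}|\nabla h|^2\rho_e\,dy$. Since
$\rho_e$ has finite mass, Lemma~\ref{lem:poinc} gives
\[
\int_{|y|\leq r}(h-\bar h)^2\rho_e\,dy\lessapprox r^2\mathcal E(s),\qquad2\leq r\leq w .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:vol}, a dyadic shell of radius $r\leq w$ contributes
$\lessapprox r^{1-\mu/2}\mathcal E(s)^{1/2}$ to $\int|h-\bar h|\rho_e\,dy$. The region
$|y|>w$ contributes $\lessapprox w^{-\mu}$. Writing
$\Phi_h=\bar h\Phi_1+\Phi_{h-\bar h}$, we obtain
\[
|\Phi_h(s)|\lessapprox R^{-1-\alpha}\big(w^{(1-\mu/2)^+}\mathcal E(s)^{1/2}+w^{-\mu}\big).
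\]
Insert this in \eqref{eq:split} and apply Cauchy--Schwarz in $s$, noting that
$g=\chi(s/R)$ when $|y|\leq w$. Since $R^{-1}w^{(1-\mu/2)^+}=R^{-z/2}$ and
$R^{-1}w^{-\mu}\leq R^{-z}$, we get \eqref{eq:flux}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $(\alpha,z)$ and $g$ from Lemma~\ref{lem:flux}. We claim that, with constants that may
depend on $x$, for $t\geq\sqrt R$ and as $R\to\infty$,
\begin{equation}\label{eq:claim}
\E_x[g(X_t)^2]\leq C\ms\big(tR^{-z}(\log R)^C\big)^{1/2}+o(\ms).
\end{equation}
Given this, choose $R=t^{1/z}(\log t)^{C'}$ with $C'$ large. For large $t$ the right side
is at most $\ms/2$. Since $\int g^2d\pi=\ms$, the total variation distance is then at least
$\ms/2\geq ct^{-\alpha/z}(\log t)^{-C}$. Minimising $\alpha/z$ gives \eqref{eq:lower}. In
the reversible case the field $b$ used below vanishes, so $(\alpha,z)=(\nu,2)$ is allowed.
It remains to prove \eqref{eq:claim}.

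\emph{Diffusions.} Let $M=\sup q_x$ and $u_t=P_t^*q_x/M$. Apply \eqref{eq:energy}, then
\eqref{eq:flux} with $h=u_t^2$. Young's inequality gives
$\frac d{dt}\int g^2u_t^2d\pi\lessapprox R^{-z}\ms$. Also $\int g^2u_0^2d\pi=o(\ms)$ by
\eqref{eq:aronson}. The claim follows from
\[
\E_x[g(X_t)^2]=M\int g^2u_{t-1}\,d\pi\leq M\ms^{1/2}\Big(\int g^2u_{t-1}^2d\pi\Big)^{1/2}.
\]

\emph{Chains.} Let $(Y_0,Y_1)$ be one step of the stationary chain and let $P^*$ be the
reversed kernel. As $\nabla U$ is bounded,
$P^*(y,dy')\geq c\mathbf 1_{\{|y-y'|<\delta\}}dy'$ for almost every $y$. Let
$u:\R^d\to[0,1]$ be measurable and set $\Gamma=\int g^2[P^*(u^2)-(P^*u)^2]\,d\pi$. Then
\begin{equation}\label{eq:step}
\int g^2(P^*u)^2d\pi-\int g^2u^2d\pi
=\E\big[u(Y_0)^2\big(g(Y_1)^2-g(Y_0)^2\big)\big]-\Gamma .
\end{equation}
We first show that, for every fixed $r$,
\begin{equation}\label{eq:Gr}
\Gamma_r:=\iint_{|y-y'|<r}g(y)^2(u(y)-u(y'))^2\pi(y)\,dy\,dy'\lessapprox\Gamma+R^{-2}\ms .
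\end{equation}
If $|y-y''|$ is bounded, then
$g(y)^2\pi(y)\leq C(g(y'')^2+R^{-2}\mathbf 1_S(y''))\pi(y'')$, where $S$ is a neighbourhood
of $\supp g$ of fixed width. So the weight $g^2\pi$ can be shifted by a bounded distance at
the cost of a constant factor and an error $\lessapprox R^{-2}\ms$. The variance of $u$
under $P^*(y'',\cdot)$ is at least $c\iint(u(y)-u(y'))^2dy\,dy'$, the integral being over
$y,y'$ within distance $\delta$ of $y''$. Integrating over $y''$ gives \eqref{eq:Gr} for
$r=\delta$. Inserting the midpoint of $y$ and $y'$ extends it from $r$ to $2r$, hence to
every fixed $r$.

Let $\varphi$ be a smooth probability density supported in the unit ball, and put
$h=u^2*\varphi$. Let $Y=Y_0+\vartheta(Y_1-Y_0)+Z$, where $\vartheta$ is uniform on $[0,1]$,
$Z$ has density $\varphi$, and $\vartheta$, $Z$ and $(Y_0,Y_1)$ are independent. Define
\[
b(y)=\pi(y)^{-1}\,\E\big[\varphi\big(y-Y_0-\vartheta(Y_1-Y_0)\big)(Y_1-Y_0)\big].
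\]
This field is smooth and bounded, and it vanishes if the chain is reversible. For
$f\in C_c^\infty$,
\[
\int b\cdot\nabla f\,d\pi=\E[\nabla f(Y)\cdot(Y_1-Y_0)]=\E[f(Y_1+Z)-f(Y_0+Z)]=0,
\]
so $\dv(\pi b)=0$. In the same way,
$\int h\,b\cdot\nabla(g^2)d\pi=\E[h(Y)\nabla(g^2)(Y)\cdot(Y_1-Y_0)]$. By Taylor expansion
of $g^2$ at $Y_0$, this differs from the expectation in \eqref{eq:step} by at most
\[
CR^{-1}\E\big[g(Y_0)\,|h(Y)-u(Y_0)^2|\big]+CR^{-2}\pi(S).
\]
Whenever $|y''-y|\leq\Delta+1$ we have
\[
|h(y'')-u(y)^2|^2+|\nabla h(y)|^2\leq C\int_{|y'-y|<\Delta+2}(u(y)-u(y'))^2dy' .
\]
Combining these bounds with \eqref{eq:flux}, \eqref{eq:Gr} and Cauchy--Schwarz, we see that
the expectation in \eqref{eq:step} is $\lessapprox(R^{-z}\ms\,\Gamma)^{1/2}+R^{-z}\ms$.
By Young's inequality, the left side of \eqref{eq:step} is $\lessapprox R^{-z}\ms$. If $u$
vanishes on $\supp g$, iteration and Cauchy--Schwarz give, for $n\leq t$,
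\begin{equation}\label{eq:chainbd}
\int g^2(P^*)^nu\,d\pi\lessapprox\ms(tR^{-z})^{1/2}.
\end{equation}

Finally, write $P(y,\cdot)$ as a mixture in which the uniform law on the $\delta$-ball
around $y$ has a fixed weight $\beta\in(0,1)$. Let $\tau$ be the first step at which this
component is used. The measure $\mathbb P_x(X_j\in\cdot,\tau=j)$ has Lebesgue density at
most $C(1-\beta)^j$ and is supported within distance $j\Delta$ of $x$. Since $1/\pi$ grows
polynomially, its $\pi$-density is bounded by a constant $M_j$ with $\sum_jM_j<\infty$. For
$j\leq\sqrt R$ this density vanishes on $\supp g$, so \eqref{eq:chainbd} applies to it
after division by $M_j$. As $\mathbb P_x(\tau>\sqrt R)=o(\ms)$, summing over $j$ proves
\eqref{eq:claim}.
\end{proof}

We turn to upper bounds. We use weak Poincar\'e inequalities \cite{RW} in a time-averaged
form, as in \cite{BSWW}.

\begin{lemma}\label{lem:wpi}
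Consider an admissible diffusion and let $\alpha>0$. Suppose that for all large $T$, all
$t_0>0$ and all $|f|\leq1$, both $u_t=P_tf$ and $u_t=P_t^*f$ satisfy
\begin{equation}\label{eq:wpi}
\frac1T\int_{t_0}^{t_0+T}\Var_\pi(u_t)\,dt\lessapprox
\int_{t_0}^{t_0+T}\!\!\int|\nabla u_t|^2d\pi\,dt+T^{-\alpha}.
\end{equation}
Then \eqref{eq:upper} holds with $\alpha$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Let $V(t)=\Var_\pi(u_t)$. Integrate \eqref{eq:energy} in time and let $g\uparrow1$ with
$\sup|\nabla g|\to0$. This shows that $V$ is non-increasing and that the double integral in
\eqref{eq:wpi} is at most $C(V(t_0)-V(t_0+T))$. Fix a large $t$. With
$\Lambda=C(\log t)^C$, we get for all large $T\leq t$
\[
V(t_0+T)\leq\frac{\Lambda}{1+\Lambda}\big(V(t_0)+T^{-\alpha}\big).
\]
Iterate this $N=\lceil\alpha(1+\Lambda)\log t\rceil$ times from $t_0=1$, with $T=(t-1)/N$.
We obtain $V(t)\leq t^{-\alpha}+\Lambda T^{-\alpha}\leq C(\log t)^Ct^{-\alpha}$. Now
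\[
|P_{2t+1}f(x)-\pi(f)|=|\operatorname{Cov}_\pi(P_t^*q_x,P_tf)|
\leq C(\sup q_x)(\log t)^Ct^{-\alpha},
\]
and \eqref{eq:aronson} concludes the proof for large $t$. Bounded times are absorbed in
the constant, since $\pi$ is bounded.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:base}]
Lemmas \ref{lem:vol} and \ref{lem:poinc} with radius $\sqrt T$ give
$\Var_\pi(f)\lessapprox T\int|\nabla f|^2d\pi+T^{-\nu/2}$ for smooth $|f|\leq1$. This
implies \eqref{eq:wpi} with $\alpha=\nu/2$.
\end{proof}

When $d=1$ we have $\kappa=\nu/2$, so this proves Theorem~\ref{thm:upper} with $b=0$. Let
$d\geq2$ from now on. We cover the tails by radial tubes of length $R$ and width $\sqrt R$,
and place a closed current inside each tube.

\medskip\noindent\emph{The tubes.}
Let $R=2^n$ with $n\geq n_0$, where $n_0$ is large. Let $\Omega_R$ be a maximal
$R^{-1/2}$-separated subset of the unit sphere, and put $C_1=3+2C_0$. For each
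$\omega\in\Omega_R$ there are a unit vector $e$ and a width $W\in[8C_1w,Cw]$ such that
\begin{equation}\label{eq:axis}
|e-\omega|\leq\frac{W}{8R},\qquad\text{and for each $i$ either $A_ie=0$ or }
R|A_ie|\geq2\|A_i\|W .
\end{equation}
To find them, start with $e=\omega$ and $W=8C_1w$. If the alternative fails for some $i$,
project $e$ orthogonally onto $\ker A_i\cap\bigcap_{l:A_le=0}\ker A_l$ and normalise. This
moves $e$ by at most $C_2W/R$, where $C_2$ depends only on the matrices. In particular the
projection is non-zero for large $R$. Multiplying $W$ by $1+8C_2$ preserves the first
condition. The set $\{i:A_ie=0\}$ grows at each step, so we stop after at most $m$ steps.

Introduce coordinates
\begin{equation}\label{eq:coord}
x=s\,(e+y/R),\qquad R/16<s<16R,\quad y\in e^\perp,\ |y|<W .
\end{equation}
The derivative of this map and its inverse are bounded uniformly in $R$ and $\omega$. The
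\emph{tube} $Q=Q(R,\omega)$ is the part of the region \eqref{eq:coord} where $R/8<s<8R$. By
the first condition in \eqref{eq:axis},
\begin{equation}\label{eq:contain}
Q(R,\omega)\supset\{R/4\leq|x|\leq4R,\ |\hat x-\omega|\leq C_1R^{-1/2}\}.
\end{equation}
On the region \eqref{eq:coord} we have $|x|\asymp R$ and $|\hat x-\omega|\leq CR^{-1/2}$.
So each such region meets at most $N_0$ of the others, for a constant $N_0$.

Write $d\pi=c_Q\,p(s,y)\,ds\,dy$, where $c_Q=\prod_{i:A_ie\neq0}\jb{RA_ie}^{-a_i}$. The
second condition in \eqref{eq:axis} and the boundedness of $x\cdot\nabla U$ give
\begin{equation}\label{eq:p}
p(s,y)\asymp\rho_e(y),\qquad|\partial_sp|\leq Cp/R .
\end{equation}

\medskip\noindent\emph{The drift.}
Put $\mu=\mu(\R e)$. Choose a subspace $G\subset e^\perp$ that attains the index of
$\rho_e$, and a unit vector $v\in G$. We make these choices once for each of the finitely
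many isometry classes. For a small constant $\theta>0$ and some $\lambda\in[1,2]$, let
$D\subset e^\perp$ be the open ball with centre $\lambda wv$ and radius $\theta w$. The
\emph{lane} of $Q$ is the part of the region \eqref{eq:coord} where $y\in D$.

The numbers $\lambda$ can be chosen, one tube after another, so that all lanes are
disjoint. Indeed, the directions $\hat x$ of the points of a lane lie within
$\theta R^{-1/2}$ of the direction of $e+\lambda R^{-1/2}v$. So each of the at most $N_0$
neighbouring lanes rules out an interval of values of $\lambda$ of length at most
$C\theta$, and we take $\theta<1/(CN_0)$.

For small $\theta$, we also have $|A_iy|\geq cw$ on $D$ whenever $A_ie=0$ and $A_iv\neq0$.
Let $D''\subset D'\subset D$ be the concentric balls of radii $\theta w/4$ and
$\theta w/2$. For $n_0$ large,
\begin{equation}\label{eq:lane}
|\partial_v\rho_e|\leq C\rho_e/w\ \text{ on }D,\qquad
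cw^{-\mu}\leq\rho_e(D'')\leq\rho_e(D)\lessapprox w^{-\mu}.
\end{equation}
The lower bound comes from the points of $D''$ within distance $1$ of $G$, and the upper
bound from Lemma~\ref{lem:vol}.

Let $\zeta:e^\perp\to[0,1]$ be smooth, supported in $D'$ and equal to $1$ on $D''$, with
$|\nabla\zeta|\leq C/w$. Fix $\chi\in C_c^\infty(1/16,16)$ equal to $1$ on $[1/8,8]$, and
set $\Psi(s,y)=w\chi(s/R)\rho_e(y)\zeta(y)$. Define a vector field $b_Q$ through its action
in the coordinates \eqref{eq:coord}:
\[
b_Q\cdot\nabla f=p^{-1}\big(\partial_v\Psi\,\partial_sf-\partial_s\Psi\,\partial_vf\big).
\]
It is smooth and compactly supported in the lane. By \eqref{eq:p} and \eqref{eq:lane} it is
bounded uniformly in $Q$. Also $\int b_Q\cdot\nabla f\,d\pi=0$ for all smooth $f$, so
$\dv(\pi b_Q)=0$. We take $b=\sum_Qb_Q$. The sum is locally finite and the supports are
disjoint, so $b$ is smooth and bounded.

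The next lemma shows that, on average over time, a tube relaxes in time $R^{z(\R e)}$.
Its proof adapts the argument of \cite{AAMN} for the kinetic Fokker--Planck equation, with
the transverse position in the role of the velocity. Let
$\mathcal V_Q(f)=\int_Q(f-f^Q)^2d\pi$, where $f^Q$ is the $\pi$-average of $f$ over $Q$.

\begin{lemma}\label{lem:tube}
Fix $\varepsilon\neq0$ and let $u_t=P_tf$ for the diffusion \eqref{eq:sde}, with $f$
bounded. For every tube $Q=Q(R,\omega)$ with axis $e$, and every compact interval
$I\subset(0,\infty)$ of length at least $R$,
\[
\int_I\mathcal V_Q(u_t)\,dt\lessapprox R^{z(\R e)}\int_I\int_Q|\nabla u_t|^2d\pi\,dt .
\]
\end{lemma}

\begin{proof}
We can cover $I$ by subintervals of length $R$ with multiplicity at most two, so assume
$|I|=R$. Let $\Omega=I\times(R/8,8R)$ and
$\mathcal D=c_Q^{-1}\int_I\int_Q|\nabla u_t|^2d\pi\,dt$. Let $\bar u(t,s)$ be the
$\rho_e$-average of $u$ over $\{|y|<W\}$. Lemmas \ref{lem:poinc} and \ref{lem:vol} give
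\begin{equation}\label{eq:transv}
\int_\Omega\int_{|y|<W}(u-\bar u)^2\rho_e\,dy\,ds\,dt\lessapprox R\mathcal D,\qquad
\rho_e(|y|<W)\lessapprox w^{\mu^-}.
\end{equation}
The first bound, together with (F1) applied to $\bar u(t,\cdot)$ and Jensen's inequality,
proves the lemma with $R^2$ in place of $R^{z(\R e)}$. It remains to prove it with
$R^{1+\mu^+/2}$.

For smooth $\psi$ with compact support in $(0,\infty)\times\R^d$, the equation for $u$ gives
\begin{equation}\label{eq:weak}
\iint u\,(\partial_t\psi-\varepsilon b\cdot\nabla\psi)\,d\pi\,dt
=\iint\nabla u\cdot\nabla\psi\,d\pi\,dt .
\end{equation}
Take $\psi=\varphi(t,s)\eta(y)$, where $\varphi$ is smooth with compact support in the
interior of $\Omega$, and $\eta\in C_c^\infty(D)$ satisfies $|\eta|+w|\nabla\eta|\leq C$.
On the support of $\psi$ we have $b=b_Q$ and $\chi=1$. Hence
$p\,b\cdot\nabla\psi=w\,\partial_v(\rho_e\zeta)\,\eta\,\partial_s\varphi$ there.

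Let $\|\cdot\|$ be the norm of $L^2(\Omega)$ and write
$\nabla\varphi=(\partial_t\varphi,\partial_s\varphi)$, so that
$\|\varphi\|\leq CR\|\nabla\varphi\|$. After division by $c_Q$, the right side of
\eqref{eq:weak} is bounded in absolute value by
\[
C(\mathcal D\rho_e(D))^{1/2}\big(\|\partial_s\varphi\|+\|\varphi\|/w\big)
\lessapprox(R\mathcal Dw^{-\mu})^{1/2}\|\nabla\varphi\| .
\]
By \eqref{eq:transv} and \eqref{eq:lane}, replacing $u$ by $\bar u$ on the left side causes
an error with the same bound. Therefore
\begin{equation}\label{eq:moment}
\Big|\int_\Omega\bar u\,\big(M_\eta\,\partial_t\varphi+J_\eta\,\partial_s\varphi\big)\Big|
\lessapprox(R\mathcal Dw^{-\mu})^{1/2}\|\nabla\varphi\|,
\end{equation}
where $M_\eta(s)=\int\eta\,p\,dy$ and
$J_\eta=\varepsilon w\int\rho_e\zeta\,\partial_v\eta\,dy$.

First take $\eta=\eta_0$ with values in $[0,1]$ and equal to $1$ on $D'$. Then
$J_{\eta_0}=0$, $M_{\eta_0}\geq cw^{-\mu}$ and $|M_{\eta_0}'|\leq CM_{\eta_0}/R$. Applying
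\eqref{eq:moment} to $\varphi/M_{\eta_0}$ gives
\begin{equation}\label{eq:dt}
\Big|\int_\Omega\bar u\,\partial_t\varphi\Big|\lessapprox
(R\mathcal Dw^{\mu})^{1/2}\|\nabla\varphi\| .
\end{equation}
Next take $\eta=\eta_0\,(y\cdot v)/w$. Then
$|J_\eta|=|\varepsilon|\int\rho_e\zeta\,dy\geq cw^{-\mu}$ and
$|M_\eta|+R|M_\eta'|\lessapprox w^{-\mu}$. We bound the first term of \eqref{eq:moment} by
applying \eqref{eq:dt} to $M_\eta\varphi$. It follows that \eqref{eq:dt} also holds with
$\partial_s$ in place of $\partial_t$.

By density, both bounds extend to $\varphi\in H_0^1(\Omega)$. Let $\beta$ be the mean of
$\bar u$ over $\Omega$, and write $\bar u-\beta=\dv\Phi$ as in (F2). Then
\[
\|\bar u-\beta\|^2=\int_\Omega\bar u\,\dv\Phi\lessapprox
(R\mathcal Dw^\mu)^{1/2}\|\bar u-\beta\| .
\]
Together with \eqref{eq:transv}, this yields
\[
c_Q^{-1}\int_I\int_Q(u_t-\beta)^2d\pi\,dt\lessapprox R\mathcal D\,(1+w^{\mu^-+\mu})
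\leq2R^{1+\mu^+/2}\mathcal D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d\geq2$, let $b$ be as above and let $T$ be large. Call a tube of scale $R$ and axis
$e$ \emph{fast} if $R^{z(\R e)}\leq T$, and \emph{slow} otherwise.

Suppose that $2^n\leq|x|<2^{n+1}$ with $n\geq n_0$, and that $|x|\leq T$. For
$n_0\leq j\leq n$ let $\omega_j$ be the point of $\Omega_{2^j}$ nearest to $\hat x$, with
ties broken by a fixed rule, and let $Q_j=Q(2^j,\omega_j)$. By \eqref{eq:contain},
\begin{equation}\label{eq:path}
x\in Q_n,\qquad x\in\Sigma(2^j,\omega_j),\qquad O(2^j,\omega_j)\subset Q_j,\qquad
O(2^j,\omega_j)\subset Q_{j+1}\ \text{ if }j<n .
\end{equation}
Call $x$ \emph{good} if $Q_{n_0},\dots,Q_n$ are all fast.

A slow tube with $R\leq T$ has $z(\R e)>1$. Its axis therefore spans a ridge $F$, and
$R>T^{1/z(F)}$. By \eqref{eq:p} its mass is at most $CR^{-\nu(F)}\leq CT^{-\kappa}$. There
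are boundedly many such tubes at each scale, since there are finitely many ridges and
$|e-\omega|\leq CR^{-1/2}$. By \eqref{eq:path} and Lemma~\ref{lem:shadow}, the points with
$2^{n_0}\leq|x|\leq T$ that are not good have mass $\lessapprox T^{-\kappa}$. By
Lemma~\ref{lem:vol}, so do the points with $|x|>T$.

Let $f$ be smooth with $|f|\leq1$. Let $B_0$ be a fixed ball centred at the origin that
contains all tubes of scale $2^{n_0}$, and let $\beta$ be the $\pi$-average of $f$ over
$B_0$. For a good point $x$,
\[
f(x)-\beta=\big(f(x)-f^{Q_n}\big)+\sum_{j=n_0}^{n-1}\big(f^{Q_{j+1}}-f^{Q_j}\big)
+\big(f^{Q_{n_0}}-\beta\big).
\]
There are at most $C\log T$ terms, so it suffices to integrate their squares over the good
points. The first term contributes at most $\sum_{Q\text{ fast}}\mathcal V_Q(f)$. By (F1),
the last term contributes at most $C\int_{B_0}|\nabla f|^2d\pi$, and this also bounds the
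integral of $(f-\beta)^2$ over $\{|x|<2^{n_0}\}$. For a given pair $(Q_j,Q_{j+1})$,
\eqref{eq:path} implies
\[
\pi\big(O(2^j,\omega_j)\big)\big(f^{Q_{j+1}}-f^{Q_j}\big)^2
\leq2\mathcal V_{Q_j}(f)+2\mathcal V_{Q_{j+1}}(f).
\]
By Lemma~\ref{lem:shadow}, the points that use this pair have mass
$\lessapprox\pi(O(2^j,\omega_j))$. Each tube belongs to boundedly many pairs. Altogether,
\[
\Var_\pi(f)\lessapprox\int|\nabla f|^2d\pi+\sum_{Q\text{ fast}}\mathcal V_Q(f)+T^{-\kappa}.
\]
Apply this to $u_t$ and average over $[t_0,t_0+T]$. A fast tube has
$R\leq R^{z(\R e)}\leq T$, so Lemma~\ref{lem:tube} applies to it. Since the tubes have
bounded overlap, we obtain \eqref{eq:wpi} with $\alpha=\kappa$ for $P_t$. Replacing
$\varepsilon$ by $-\varepsilon$ gives it for $P_t^*$, and Lemma~\ref{lem:wpi} completes the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In the first case $m=1$, the matrix $A_1$ is invertible and $a_1=d+\nu$. Thus
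$\nu(F)=d+\nu-\dim F$, and there are no ridges.

In the second case $A_i$ is a multiple of the $i$th coordinate and $a_i=\nu_i+1$. If $S$ is
the set of coordinates that do not vanish on $F$, then $\nu(F)\geq\sum_{i\in S}\nu_i$, with
equality for coordinate subspaces. So $\nu=\nu_1$, and the ridges are the axes $F_i$, with
$\nu(F_i)=\nu_i$ and $\mu(F_i)=\min_{j\neq i}\nu_j$. The minimum in \eqref{eq:kappa} is
attained at $F_1$. The coordinates of the Zig-Zag process are independent one-dimensional
Zig-Zag processes, which have orders $\nu_i$ by \cite{VR}. Hence its order is $\nu_1$.

In the third case the $A_i$ are multiples of the $n$ covariate vectors and $a_i=\nu_0+1$. A
subspace of dimension $j$ lies in at most $d-j$ of the hyperplanes $\ker A_i$. Hence
$\nu(F)\geq(n-d)(\nu_0+1)+j\nu_0$, with equality for intersections of $d-j$ hyperplanes.
The ridges are the intersections of $d-1$ hyperplanes, and each has $\nu(F)=\nu$ and
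$\mu(F)=\nu_0$.
\end{proof}

\section{Discussion}

A product of at least two Cauchy distributions separates three kinds of sampler. Reversible
admissible diffusions have order $1/2$, the best admissible sampler has order $2/3$, and
the Zig-Zag process has order $1$. On the multivariate Cauchy distribution with $d\geq2$,
which has the same marginals, a bounded drift already reaches order $1$.

The formula has a simple heuristic reading. To travel a distance $R$ at bounded speed, a
sampler must keep its direction for a time of order $R$. The Zig-Zag process stores that
direction in its velocity. A sampler without momentum must store it in a transverse
coordinate, which the noise moves by $\sqrt R$ in that time. Outgoing and incoming currents
must therefore be $\sqrt R$ apart. Away from ridges there is enough mass at this
separation. Near a ridge only a fraction $R^{-\mu/2}$ of the mass is that far from the
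axis, so the crossing takes time $R^{1+\mu/2}$, unless plain diffusion is faster. This also
explains why, in Corollary~\ref{cor:ex}, a heavier second tail can improve the best order.
Transport by opposing currents is the mechanism of Taylor dispersion \cite{Tay}, and cells
with the same aspect ratio appear in optimal heat transport by incompressible flows
\cite{HCD}.

Some bound on the coefficients is needed for the question to be meaningful, since Langevin
diffusions with unbounded coefficients can be exponentially ergodic on polynomial tails
\cite{FR}. Our results say nothing about samplers whose noise degenerates, and we have
shown that $\kappa$ is attained only by a diffusion, not by an admissible chain. We have
not tracked the powers of the logarithms or the dependence of the constants on the
dimension. The drift of Theorem~\ref{thm:upper} uses the matrices $A_i$ and serves to
identify the optimum. It would be useful to find a drift of the same order that is built
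from local evaluations of $\nabla U$ alone.

\end{document}
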